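# The Sample Complexity of Convex Regularization in Discriminative Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Discriminative clustering searches for a projection of the data that takes two values, usually through a semidefinite relaxation. When the projection involves only $l$ of the $d$ variables, a convex regularizer is added. Flammarion, Palaniappan and Bach conjectured that $n=O(ld)$ observations then suffice. In this paper, (a) we determine the sample complexity of a general class of convex regularizers: up to logarithmic factors, it is $d$ times a squared Gaussian width; (b) for the $\ell_1$-norm, we locate the phase transition exactly, at
$$n_*=\frac{2}{\beta-1}\,(l-1)^2\,d\,\log\frac{d}{l^2}$$
for a direction with $l\le d^{1/2-c}$ entries of equal magnitude and irrelevant variables of kurtosis $\beta$, and we disprove the conjecture; (c) we show that no convex regularizer identifies all $l$-sparse directions from $O(ld)$ observations, and that the $\ell_1$-norm is optimal up to logarithms among tractable ones, under the planted clique hypothesis; (d) we show that a non-convex regularizer, minimized exactly by $d$ semidefinite programs, needs only $O(l^4\log d)$ observations.

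## 1. Introduction

In high dimensions, cluster structure is often carried by a few variables and hidden by many irrelevant ones. Discriminative clustering (Xu et al., 2004; Bach and Harchaoui, 2007) addresses this by looking for labels that a linear function predicts well. Given data $X\in\mathbb R^{n\times d}$, it relaxes the problem
$$\min_{y\in\{-1,1\}^n,\ v\in\mathbb R^d}\ \frac1n\|y-Xv\|_2^2+\lambda\,\Gamma(vv^\top)\tag{1}$$
into a convex problem in $V=vv^\top$.

The first statistical analysis is due to Flammarion et al. (2016). They obtained recovery guarantees for $n$ of order $d^2$ without regularization. With the $\ell_1$-norm and a $1$-sparse direction, they obtained $n$ of order $d$ (both up to logarithms). For $l$-sparse directions they conjectured the scaling $n=O(ld)$. The underlying question is how many observations a convex regularizer can save.

Later work has clarified the dense case. Davis et al. (2021) gave a spectral method for Gaussian mixtures of unknown covariance using $\tilde O(d^2)$ observations. Lattice reduction needs only $d+1$ when the clusters are exactly noiseless (Zadik et al., 2022; see also Diakonikolas and Kane, 2022). The unregularized relaxation is tied to fitting an ellipsoid to random points. The Gaussian threshold $d^2/4$ for that problem was recently established by Misiakiewicz and Wen (2026), de la Cerda et al. (2026) and Koehler and Sohn (2026), the last of whom also treat general kurtosis. These thresholds concern the whole semidefinite cone, whereas a useful regularizer operates at $n\ll d^2$.

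In supervised problems, a convex regularizer needs a number of observations given by a squared Gaussian width (Chandrasekaran et al., 2012; Amelunxen et al., 2014). We prove a corresponding law for clustering, which carries an extra factor $d$. The reason is that high-dimensional data lie near a sphere, so the uninformative matrix $I/d$ already has a loss of order $1/d$.

Our contributions are the following.

- In Section 4.1, we show that a regularizer of Gaussian width $w$ identifies the clusters from $dw^2$ observations and not fewer, up to logarithmic factors.
- In Section 4.2, we find the threshold of the $\ell_1$-norm with its constant. Below it, the solution is asymptotically orthogonal to $vv^\top$ for every value of $\lambda$.
- In Section 4.3, we show that the best convex regularizer needs of order $ld\log d$ observations, and that tractable ones need about $l^2d$ if planted clique is hard.
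- In Section 5, we remove the factor $d$ by giving up convexity, while keeping a polynomial running time.

Throughout, $n,d\to\infty$ with $n$ at most polynomial in $d$, and "with high probability" means with probability tending to one. The constants $c,C$ depend only on the noise law and on parameters declared fixed. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and entrywise $\ell_1$-norms.

## 2. Convex Relaxation and Probabilistic Model

### 2.1 Convex relaxation

Let $x_1,\dots,x_n$ be the rows of $X$, and write $q_i=x_i^\top Vx_i$. The relaxation of Eq. (1) derived by Flammarion et al. (2016) is
$$\min_{V\succcurlyeq0}\ f(V)+\lambda\Gamma(V),\qquad f(V)=\frac1n\sum_{i=1}^n(1-\sqrt{q_i})^2.\tag{2}$$
The matrix $yy^\top$ is then estimated by $Y_{ij}=x_i^\top Vx_j/\sqrt{q_iq_j}$.

We call $V\succcurlyeq0$ a *fit* if $f(V)=0$. By $\lambda=0$ we mean the limiting problem of minimizing $\Gamma$ over all fits.

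Our regularizers are non-negative and positively homogeneous, so the scale of $V$ may be fixed. Call $V$ *normalized* if $\frac1n\sum_i\sqrt{q_i}=1$. In that case $\frac1n\sum_iq_i=1+f(V)$, and
$$\min_{s\ge0}\ f(sV)+\lambda\Gamma(sV)=1-\frac1{1+f(V)+\lambda\Gamma(V)}.$$
Up to scale, the solutions of Eq. (2) are therefore the minimizers of $f+\lambda\Gamma$ over normalized matrices. Solutions are normalized unless stated otherwise. For any $\lambda\ge 0$, a solution $V$ satisfies
$$\Gamma(V)\le\Gamma(V')\quad\text{for every normalized }V'\succcurlyeq 0\text{ with }f(V')\le f(V).\tag{3}$$

### 2.2 Irrelevant dimensions

Let $\xi_i=(y_i,z_i)\in\mathbb R^d$ be independent vectors with independent coordinates. The label $y_i$ is a uniform sign. The coordinates of $z_i$ follow a fixed symmetric sub-Gaussian law with variance $1$ and fourth moment $\beta>1$.

We observe $x_i=Q\xi_i$, where $Q$ is an unknown orthogonal matrix that acts only on a set $S$ of $l\le d/2$ coordinates, say $S=\{1,\dots,l\}$. The first column $v$ of $Q$ is $l$-sparse and satisfies $Xv=y$. Hence $V_*=vv^\top$ is a fit. We call $v$ *flat* if its entries on $S$ are $\pm1/\sqrt l$.

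A *spurious fit* is a fit $W$ such that all diagonal entries equal $1/d$, the rows indexed by $S$ are those of $I/d$, and $\|W\|_F^2\le2/d$. In particular $v^\top Wv=1/d$, the average value over all directions.

## 3. Regularization

We call $\Gamma:\{V\succcurlyeq0\}\to[0,\infty]$ *admissible* if $0<\Gamma(V_*)<\infty$ and:

- **(A1)** $\Gamma$ is convex, lower semicontinuous, positively homogeneous, and invariant under permutations and sign changes of the variables.
- **(A2)** $\Gamma(gg^\top)\le\Gamma(V_*)$ for every $2$-sparse unit vector $g$.

Let $G$ be symmetric, with zero diagonal and independent standard Gaussian entries above it. For $s\in\{1,2\}$, define
$$K_s=\{V\succcurlyeq0:\ \operatorname{tr}V=1,\ \Gamma(V)\le s\,\Gamma(V_*)\},\qquad w_s=\mathbb E\max_{V\in K_s}\langle G,V\rangle .$$
By (A2) and $\mathbb E\|G\|\le C\sqrt d$, we have $c\sqrt{\log d}\le w_1\le w_2\le C\sqrt d$.

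The two widths are comparable in the cases of interest. If $\Gamma(I/d)\le\Gamma(V_*)/2$, then $\frac23I/d+\frac13K_2\subset K_1$, so $w_2\le3w_1$. This covers the $\ell_1$-norm when $\|v\|_1^2\ge2$. For the trace, $K_1=K_2$.

We also have $K_1=K_2$ for the tightest sparse regularizer (see Richard et al., 2014). It is $\Gamma_l(V)=\operatorname{tr}V$ on the cone $\mathcal C_l$ generated by $\{gg^\top:\|g\|_0\le l\}$, and $+\infty$ elsewhere. A union bound over supports shows that its width is at most $C\sqrt{l\log d}$.

## 4. Theoretical Analysis

### 4.1 Analysis for general regularizers

**Proposition 1.** *Let $\Gamma$ be admissible.*

*(a) Assume $n/(dw_2^2)\to\infty$ and $\lambda\Gamma(V_*)=o(1/d)$. With high probability, every solution $V$, and every fit with $\Gamma(V)\le\Gamma(V_*)$, satisfies $\|V-V_*\|_F=o(1)$. Its principal eigenvector $\hat v$ gives $\operatorname{sign}(X\hat v)=\pm y$.*

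*(b) Assume $n\le dw_1^2/\log^{13}d$. With high probability, there is a spurious fit $W$ with*
$$\Gamma(W)\le\tfrac12\big(\Gamma(V_*)+\Gamma(I/d)\big)\le\Gamma(V_*).$$

The proof is in Appendix C. We add three comments.

- **Meaning of (b).** For every $\lambda$ and at every scale, the relaxation rates $W$ at least as well as $V_*$.
- **Scaling between $d$ and $n$.** One number determines the sample complexity. For the trace, $w_1\asymp\sqrt d$, and we recover the scaling $d^2$.
- **Proof technique.** We perturb $I/d$ on one off-diagonal block. Conditionally on the other variables, the constraints are then linear in those indexing its columns. This reduces exact fitting to a lower bound on a mean width (Lemma 8). We derive that bound from the $MM^*$-estimate of Bizeul and Klartag (2025) for non-symmetric convex bodies.

### 4.2 Analysis for the $\ell_1$-norm: $l$-sparse problems

Let $\Gamma=\|\cdot\|_1$ and $L=\|v\|_1^2$. We assume $l\le d^\gamma$ and $L\ge1+c_0l$ for fixed $\gamma<1/2$ and $c_0>0$. Every flat direction with $l\ge2$ satisfies the second condition, with $L=l$. Set
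$$n_*=\frac{2}{\beta-1}\,(L-1)^2\,d\,\log\frac d{l^2}.$$

**Proposition 2.** *Fix $\epsilon>0$ and let $d\le n\le d^2$.*

*(a) If $n\ge(1+\epsilon)n_*$, then with high probability $V_*$ is the unique solution for $\lambda=0$. For $\lambda=o(1/(ld))$, every solution satisfies $\|V-V_*\|_F=o(1)$ and $\operatorname{sign}(X\hat v)=\pm y$.*

*(b) If $n\le(1-\epsilon)n_*$, then with high probability, simultaneously for all $\lambda\ge0$, every solution satisfies*
$$\operatorname{tr}V=1+o(1),\qquad\|V\|_F=o(1),\qquad\|Y\|_F=o(n).$$

The proof is in Appendix D.

- **Nature of the transition.** The overlap $v^\top Vv$ jumps from $0$ to $1$ at $n_*$. Below $n_*$, the labels $\hat y$ obtained from $Y$ by random hyperplane rounding satisfy $\mathbb E[(\hat y^\top y/n)^2\mid X]\le\|Y\|_F/n\to0$. They are no better than chance.
- **Scaling between $d$ and $n$.** We have $n_*/(ld)\to\infty$ throughout this range. For Gaussian noise and a flat direction, $n_*\sim d\log d$ already when $l=2$.
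- **Effect of kurtosis.** The threshold is proportional to $1/(\beta-1)$. The closer the noise is to being clustered, the closer the data are to a sphere.

Flammarion et al. (2016) recommend $\lambda=1/\sqrt n$ and round with the principal eigenvector. That procedure also fails far beyond the conjectured scaling (Appendix E).

**Proposition 3.** *Let the noise be Gaussian and $v$ flat. Assume $d^c\le l\le d^\gamma$ and $d^{1+c}\le n\le d^{3/2}$, for fixed $c>0$ and $\gamma<1/2$. For $\lambda=1/\sqrt n$, with high probability every solution is diagonal. It therefore has a principal eigenvector with $(\hat v^\top v)^2\le1/l$.*

### 4.3 Analysis for the best convex regularizer

Call $\Gamma$ *tractable* if $\max_{V\in K_1}\langle H,V\rangle$ can be computed to within $1$ in polynomial time for $H$ with entries in $\{-1,0,1\}$.

The *planted clique hypothesis* concerns $d^c\le l\le d^\gamma$ with $\gamma<1/2$. It states that no polynomial-time test distinguishes a uniform random graph on $d$ vertices from one with a planted $l$-clique, with error tending to zero along any subsequence.

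**Proposition 4.** *Let $2\le l\le d^\gamma$, with $\gamma<1/2$ fixed.*

*(a) There is $c_1>0$ such that, for $n\le c_1ld\log d$, with high probability $\mathcal C_l$ contains a spurious fit $W$. Consequently, for any convex function $\Gamma$, if $v$ maximizes $\Gamma(gg^\top)$ over $l$-sparse unit vectors $g$, then $\Gamma(W)\le\Gamma(V_*)$. Conversely, Proposition 1(a) applies to $\Gamma_l$ as soon as $n/(ld\log d)\to\infty$.*

*(b) Let $v$ be flat and $l\ge d^c$. Under the planted clique hypothesis, every tractable admissible regularizer has $w_1\ge c_\Gamma l$ for some $c_\Gamma>0$. Proposition 1(b) then applies whenever $n\le c_\Gamma^2\,l^2d/\log^{13}d$.*

The proof is in Appendix F. Up to a logarithm, the conjectured scaling is thus that of the exact convex hull of sparse rank-one matrices. Making the regularizer tractable costs another factor $l$.

### 4.4 Discussion

A quadratic dependence on sparsity is known for lifted relaxations of sparse phase retrieval (Li and Voroninski, 2013) and sparse PCA (Krauthgamer et al., 2015). Here it is multiplied by $d$.

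The lower bounds differ in strength. Propositions 1(b) and 4 show that the relaxation does not prefer the truth to an uninformative matrix. Proposition 2(b) describes every solution, but does not rule out that finer post-processing, such as taking the principal eigenvector, retains some information. We exclude the principal eigenvector only in the setting of Proposition 3. The exponent $13$ has not been optimized.

## 5. Algorithms

A convex regularizer cannot charge more for an average of sparse matrices than for the worst of them, and $I/d$ is such an average. We therefore reward one large diagonal entry:
$$\min\ \|V\|_1-2l^2\max_jV_{jj}\quad\text{over all fits }V.\tag{4}$$
This problem is solved exactly by one semidefinite program for each $j$. Enumerating a large coordinate is a device from dictionary learning (Spielman et al., 2012; Demanet and Hand, 2014).

Data cannot be whitened when $n\ll d$, so we allow an unknown covariance.

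**Proposition 5.** *Let $x_i=T\xi_i$, where $\|T\|$ and $\|T^{-1}\|$ are bounded by a fixed constant, and let $v=T^{-\top}\mathbf e_1$ be $l$-sparse. With probability at least $1-Cl^2\sqrt{(\log d)/n}$, the matrix $V_*$ is the unique solution of Eq. (4).*

The proof is in Appendix G. Moment methods for sparse Gaussian mixtures already achieve a logarithmic dependence on $d$ (Azizyan et al., 2015; Verzelen and Arias-Castro, 2017). Proposition 5 shows that the discriminative loss can do the same. The factor $d$ in Section 4 is thus due to the convexity of the regularizer.

## 6. Conclusion

The sample complexity of convex discriminative clustering is, up to logarithms, the dimension times the squared Gaussian width of the regularizer. For the $\ell_1$-norm, the transition is sharp and quadratic in the sparsity. It remains to find exact constants for other regularizers, to describe the crossover at $l\asymp\sqrt d$, and to treat clusters with positive variance along $v$.

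## Appendix A. Auxiliary results

All $o(\cdot)$ and $O_P(\cdot)$ terms below are uniform in $V$ and $\lambda$. We use the Bernstein and Hanson–Wright inequalities, decoupling, and norm bounds for sub-Gaussian matrices as in Vershynin (2018). We also use the following results.

- **(T1)** (Talagrand, 1996.) A convex $\Lambda$-Lipschitz function of independent variables in $[-b,b]$ deviates from its mean by more than $t$ with probability at most $C\exp(-ct^2/(b\Lambda)^2)$.
- **(T2)** (Tropp, 2012.) Let $H$ be a sum of independent positive semidefinite $m\times m$ matrices of norm at most $b$, with $\mu_-I\preccurlyeq\mathbb EH\preccurlyeq\mu_+I$. Then $\mathbb P(\lambda_{\min}(H)\le\frac34\mu_-)\le m\exp(-\mu_-/32b)$. For $t\ge\mu_+$, $\mathbb P(\|H\|\ge t)\le m(3\mu_+/t)^{t/b}$.
- **(T3)** (Bernstein's inequality and Ledoux and Talagrand, 1991, Lemma 8.1.) Let $\zeta$ be a sum of independent centered variables bounded by $b$, with variance $1+o(1)$. If $t\to\infty$ and $tb\to0$, then $\mathbb P(|\zeta|\ge t)=\exp(-(1+o(1))t^2/2)$.
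- **(T4)** Let $B\in\mathbb R^{n\times m}$ have independent, symmetric, uniformly sub-Gaussian entries. Let $G_m$ be an $m\times m$ standard Gaussian matrix. For a fixed $H\in\mathbb R^{m\times n}$ and a seminorm $N$, we have $\mathbb EN(HB)\le C\|H\|\,\mathbb EN(G_m)$. Indeed, Lemma 4.6 of Ledoux and Talagrand (1991) replaces $B$ by a Gaussian matrix, and one then compares covariances.
- **(T5)** (Bizeul and Klartag, 2025, Corollary 1.7 and Eq. (15), which include a bound of Milman, 2015.) Let $\mathcal K\subset\mathbb R^m$ be a convex body whose uniform law has mean zero and identity covariance, and let $\|\cdot\|_{\mathcal K}$ be its gauge. For a standard Gaussian vector $g$, we have $\mathbb E\|g\|_{\mathcal K}\cdot\mathbb E\max_{x\in\mathcal K}\langle g,x\rangle\le Cm\log^3m$.

For a symmetric matrix $V$, write
$$a=v^\top Vv,\qquad t=1-a,\qquad D=D(V)=V-aV_*,\qquad e=|\operatorname{tr}V-1|+\|D\|_F .$$

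**Lemma 6.** *For every symmetric $\Delta$, $\ \mathbb E|x^\top\Delta x|\ge c\,(|\operatorname{tr}\Delta|+\|D(\Delta)\|_F)$.*

**Proof.** The matrix $\tilde D=Q^\top D(\Delta)Q$ has $\tilde D_{11}=0$, and
$$\zeta:=x^\top\Delta x=\operatorname{tr}\Delta+(\xi^\top\tilde D\xi-\operatorname{tr}\tilde D).$$
As in Flammarion et al. (2016), the second term is centered, with variance $2\sum_{j\ne k}\tilde D_{jk}^2+(\beta-1)\sum_j\tilde D_{jj}^2\ge c\|\tilde D\|_F^2$. Its $L^4$-norm is at most $C\|\tilde D\|_F$ by Hanson–Wright. We conclude with $\|\zeta\|_{L^1}\ge\|\zeta\|_{L^2}^3/\|\zeta\|_{L^4}^2$. ∎

We make this bound uniform in the spirit of Mendelson (2015). For a bounded set $\mathcal D$, let
$$\delta(\mathcal D)=\sup_{\Delta\in\mathcal D}\Big|\frac1n\sum_i|x_i^\top\Delta x_i|-\mathbb E|x^\top\Delta x|\Big|.$$
With independent signs $\varepsilon_i$, symmetrization and contraction give
$$\mathbb E\,\delta(\mathcal D)\le\frac4n\,\mathbb E\sup_{\Delta\in\mathcal D}\Big|\sum_i\varepsilon_ix_i^\top\Delta x_i\Big|.\tag{5}$$
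Let $\delta$ denote $\delta(\mathcal D)$ for the unit $\ell_1$-ball. For $n\ge\log d$, Bernstein's inequality gives $\mathbb E\delta\le C\sqrt{(\log d)/n}$.

Since $q_i-1=2(\sqrt{q_i}-1)+(\sqrt{q_i}-1)^2$, we have $\frac1n\sum_i|q_i-1|\le2\sqrt f+f$. Lemma 6 applied to $V-V_*$ therefore gives
$$e\le C\big(\sqrt{f(V)}+f(V)+\delta\,\|V-V_*\|_1\big)\quad\text{for all }V\succcurlyeq0.\tag{6}$$

The next lemma is a form of scaled diagonal dominance (Boman et al., 2005).

**Lemma 7.** *If $E$ is symmetric with zero diagonal and $\|E\|_F<s$, then $sI+E\in\mathcal C_2$.*

**Proof.** Let $|E|$ be the entrywise absolute value. The vector $\pi=(sI-|E|)^{-1}1_d$ is positive, and $|E|\pi\le s\pi$. Put
$$g_{jk}=\sqrt{\pi_k/\pi_j}\,\mathbf e_j+\operatorname{sign}(E_{jk})\sqrt{\pi_j/\pi_k}\,\mathbf e_k.$$
The matrix $\sum_{j<k}|E_{jk}|\,g_{jk}g_{jk}^\top$ agrees with $E$ off the diagonal, and its diagonal entries are at most $s$. ∎

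## Appendix B. Construction of spurious fits

Put $r_i=d-\|x_i\|_2^2$ and $R=\sqrt{(\beta-1)n/d}$. Each $r_i$ is a sum of $d-1$ independent centered sub-exponential variables of variance $\beta-1$. Hence, with high probability,
$$\|r\|_2=(1+o(1))Rd,\qquad\|r\|_\infty\le C\sqrt{d\log d}.\tag{7}$$
In the rest of this appendix, $n\le d^2/\log^5d$.

### B.1 Reduction to a mean width

Choose two disjoint sets of $p=\lfloor(d-l)/2\rfloor$ variables outside $S$. Let $A,B\in\mathbb R^{n\times p}$ be the corresponding blocks of $X$, with rows $A_i$ and $B_i$.

For $F\in\mathbb R^{p\times p}$, let $\bar F$ be the symmetric $d\times d$ matrix with blocks $F$ and $F^\top$ between these two sets, and zeros elsewhere. Put $W(F)=(I+\bar F)/d$. Then
$$x_i^\top W(F)x_i=1\iff2A_i^\top FB_i=r_i.\tag{8}$$

We set to zero the entries of $B$ that exceed $\log d$ in absolute value. With high probability this changes nothing. The entries remain independent and symmetric, with variance $1-o(1)$.

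Call $A$ *good* if:

1. $|A_{ij}|\le\log d$ and $\|A_i\|_2^2\ge p/2$ for all $i,j$;
2. every submatrix formed by $m$ rows has squared operator norm at most $C(d+m\log d)$;
3. the vectors $\tilde A_i=(A_{ij}^2-1)_j$ satisfy $|\langle\tilde A_i,\tilde A_{i'}\rangle|\le d^{2/3}$ for $i\ne i'$.

These hold with high probability by union bounds. For the third, the $L^k$-norm of each inner product is $O(\sqrt d)$ for every fixed $k$.

Call a unit vector $u\in\mathbb R^n$ *spread* if $\|u\|_\infty^2\le4\log^4d/d$. For good $A$ and spread $u$, with $\sigma_j^2=\sum_iu_i^2A_{ij}^2$,
$$\|\operatorname{Diag}(u)A\|\le C\log^2d,\qquad\sum_j(\sigma_j^2-1)^2\le2d^{2/3}.\tag{9}$$
For the first bound, write
$$\sum_iu_i^2A_iA_i^\top=\int_0^{\|u\|_\infty^2}\sum_{i:\,u_i^2>s}A_iA_i^\top\,ds.$$
By property 2, its norm is at most $C(d\|u\|_\infty^2+\log d)$. For the second, expand $\|\sum_iu_i^2\tilde A_i\|_2^2\le\|u\|_\infty^2\,d\log^4d+d^{2/3}$.

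Let $Z(u)=A^\top\operatorname{Diag}(u)B$. If $b^k$ denotes the $k$-th column of $B$, then $\|Z(u)\|_F^2=u^\top Hu$ with
$$H=\sum_{k=1}^p\operatorname{Diag}(b^k)AA^\top\operatorname{Diag}(b^k).$$
Given a good $A$, we have $\mathbb EH\succcurlyeq(p^2/3)I$, and each summand has norm at most $Cd^2/\log^2d$. By (T2), with conditional probability $1-o(1)$,
$$\|Z(u)\|_F\ge\tfrac p2\|u\|_2\quad\text{for all }u\in\mathbb R^n.\tag{10}$$

The next lemma follows the dual approach to ellipsoid fitting (Bandeira et al., 2024). Splitting the dual vector into large and spread parts is also used by Misiakiewicz and Wen (2026) and Koehler and Sohn (2026).

**Lemma 8.** *Fix $\eta>0$. Let $\mathcal F=-\mathcal F$ be a deterministic compact convex set of $p\times p$ matrices with $\|F\|_F\le\sqrt d/\log^4d$, and let $h(Z)=\max_{F\in\mathcal F}\langle F,Z\rangle$. Assume that*
$$2\,\mathbb E_B\,h(Z(u))\ge(1+\eta)Rd\quad\text{for all good }A\text{ and spread }u.$$
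*Then, with high probability, there are $F\in\mathcal F$ and $F_0$ with $\|F_0\|_F\le C/\log d$ such that $x_i^\top W(F+F_0)x_i=1$ for all $i$.*

**Proof.** *Splitting.* Fix a unit vector $u$. Let $k=\lceil d/\log^4d\rceil$ and $J=\lceil2\log_2d\rceil$. Let $u^{(j)}$ be $u$ with its $jk$ entries of largest magnitude set to zero.

If $\|u^{(j+1)}\|_2>\frac12\|u^{(j)}\|_2$ for some $j<J$, put $u''=u^{(j+1)}$. Then $\|u''\|_\infty^2\le\|u^{(j)}\|_2^2/k$, so $u''/\|u''\|_2$ is spread. Otherwise put $u''=u^{(J)}$, whose norm is at most $d^{-2}$.

In both cases $u'=u-u''$ has $O(d/\log^3d)$ non-zero entries. Under Eq. (7), it follows that $|\langle u',r\rangle|\le Cd/\log d$.

*Concentration.* Consider the first case. Condition on a good $A$ and on the rows of $B$ in the support of $u'$. The matrix $Z(u')$ is then fixed, while $Z(u'')$ has a symmetric law. Since $h$ is even and convex,
$$2\,\mathbb E\,h(Z(u))\ge2\,\mathbb E\,h(Z(u''))\ge(1+\eta)Rd\,\|u''\|_2 .$$
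Moreover,
$$h(Z(u))=\max_{F\in\mathcal F}\ \langle F,Z(u')\rangle+\langle\operatorname{Diag}(u'')AF,B\rangle$$
is convex in the remaining entries of $B$. By Eq. (9), its Lipschitz constant is at most $C\|u''\|_2\sqrt d/\log^2d$. By (T1),
$$2h(Z(u))\ge(1+\eta/2)Rd\,\|u''\|_2\tag{11}$$
except with probability $C\exp(-cR^2d\log^2d)=C\exp(-c'n\log^2d)$.

*Union bound.* A $d^{-10}$-net of the unit sphere has $\exp(O(n\log d))$ points. With high probability, Eq. (11) thus holds at every net point of the first kind. There, Eq. (7) gives $2h(Z(u))\ge\langle u'',r\rangle$. At net points of the second kind, $h\ge0$ and $|\langle u'',r\rangle|\le1$.

The map $u\mapsto2h(Z(u))-\langle u,r\rangle$ is $d^5$-Lipschitz. Hence
$$2h(Z(u))\ge\langle u,r\rangle-Cd/\log d\quad\text{for all unit }u.$$

*Separation.* By Eq. (10), for $s=C'/\log d$ we get $2h(Z(u))+2s\|Z(u)\|_F\ge\langle u,r\rangle$ for all $u$. The left side is the support function of the compact convex set
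$$\{(2A_i^\top(F+F_0)B_i)_{i\le n}:\ F\in\mathcal F,\ \|F_0\|_F\le s\}.$$
This set therefore contains $r$, and Eq. (8) concludes the proof. ∎

Whenever the matrix $W(F+F_0)$ is positive semidefinite, it is a spurious fit.

### B.2 Fits of small $\ell_1$-norm

For $\kappa\in(0,1)$, let $\mathcal T_\kappa$ be the set of $\Theta\in\mathbb R^{p\times p}$ such that every column has $\ell_1$-norm at most $1$, every row has $\ell_1$-norm at most $2$, and $\|\Theta\|^2\le d^{-\kappa}$. We bound its width by entrywise thresholding, as in covariance thresholding (Deshpande and Montanari, 2016).

**Lemma 9.** *For fixed $\kappa$, uniformly over good $A$ and spread $u$,*
$$\mathbb E_B\max_{\Theta\in\mathcal T_\kappa}\langle\Theta,Z(u)\rangle\ge(1-o(1))\,p\sqrt{2(1-\kappa)\log d}.$$

**Proof.** Fix $\kappa'\in(\kappa,1)$ and $\eta>0$. Put $\tau=\sqrt{2(1-\kappa')\log d}$. By Eq. (9), the set $J=\{j:|\sigma_j^2-1|\le d^{-1/10}\}$ has $(1-o(1))p$ elements.

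The columns of $Z(u)$ are independent copies of $\zeta=A^\top\operatorname{Diag}(u)b$, where $b$ is a column of $B$. By (T3),
$$\mathbb P(|\zeta_j|\ge s)=d^{\kappa'-1+o(1)}\quad\text{for }j\in J,\ |s-\tau|\le1.$$

Let $\psi$ be odd and non-decreasing, equal to $0$ on $[0,\tau]$ and to $1$ on $[\tau+1,\infty)$, with $|\psi'|,|\psi''|\le C$. We claim that for $\phi\in\{\psi,|\psi|\}$ and $g\in\mathbb R^J$,
$$\operatorname{var}\Big(\sum_{j\in J}g_j\phi(\zeta_j)\Big)\le d^{\kappa'-1+o(1)}\|g\|_2^2.\tag{12}$$

To prove this, put $\chi_j=1\{|\zeta_j|\ge\tau-1\}$. Resampling $b_i$ moves each $\zeta_j$ by at most $2|u_i|\log^2d\le1$. By Taylor's formula, the sum moves by at most
$$2\log d\,\Big|u_i\sum_jA_{ij}g_j\phi'(\zeta_j)\Big|+Cu_i^2\log^4d\sum_j|g_j|\chi_j .$$
Square this and sum over $i$. Use Eq. (9) for the first term. For the second, use Cauchy–Schwarz and $p\sum_iu_i^4\le4\log^4d$. The total is at most $d^{o(1)}\sum_jg_j^2\chi_j$, and the Efron–Stein inequality gives Eq. (12).

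Define $\theta_j=\psi(\zeta_j)/(|J|\,\mathbb E|\psi(\zeta_j)|)$ for $j\in J$, and $\theta_j=0$ otherwise. Then
$$\mathbb E\theta=0,\qquad\mathbb E\|\theta\|_1=1,\qquad\|\theta\|_\infty\le d^{-\kappa'+o(1)},\qquad\langle\theta,\zeta\rangle\ge\tau\|\theta\|_1 .$$
By Eq. (12), $\operatorname{var}\|\theta\|_1=o(1)$ and $\mathbb E\theta\theta^\top\preccurlyeq d^{-1-\kappa'+o(1)}I$.

Build $\Theta$ by replacing each column $\zeta$ of $Z(u)$ with $\theta\,1\{\|\theta\|_1\le1+\eta\}/(1+\eta)$. Its columns have $\ell_1$-norm at most $1$. The following also hold with high probability.

- All rows have $\ell_1$-norm at most $2$. Indeed, each such norm is a sum of independent terms in $[0,d^{-\kappa'+o(1)}]$, with total mean at most $1+o(1)$.
- $\|\Theta\|^2\le d^{-\kappa}$, by (T2) with $b$ and $\mu_+$ both $d^{-\kappa'+o(1)}$.
- $\|\Theta\|_1\ge(1-o(1))p/(1+\eta)$, because $\|\theta\|_1\to1$ in probability.

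On this event, $\Theta\in\mathcal T_\kappa$ and $\langle\Theta,Z(u)\rangle\ge\tau\|\Theta\|_1$. Off this event, the maximum is still non-negative. Finally let $\eta\downarrow0$ and $\kappa'\downarrow\kappa$. ∎

**Lemma 10.** *Fix $0<\kappa_0<\kappa<1$ and $\eta>0$. Let $l=o(d)$ and $n\le d^{1+\kappa_0}$, and put*
$$\mu=\frac{(1+\eta)R}{\sqrt{2(1-\kappa)\log d}}.$$
*With high probability, there is a spurious fit $W=W(\mu\Theta+F_0)$ with $\Theta\in\mathcal T_\kappa$ and $\|F_0\|_F=o(1)$. It satisfies $\|W\|_1\le1+\mu+o(1)$.*

**Proof.** Elements of $\mu\mathcal T_\kappa$ have operator norm at most $Cd^{(\kappa_0-\kappa)/2}$, hence Frobenius norm at most $\sqrt d/\log^4d$. Since $2p\sim d$, Lemma 9 allows us to apply Lemma 8 to this set. We have $W\succ0$ because $\|\mu\Theta+F_0\|=o(1)$. Finally, $\|W\|_1\le1+\frac2d(\mu p+p\|F_0\|_F)$. ∎

## Appendix C. Proof of Proposition 1

### C.1 Recovery

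Let $\mathcal D=\{U-sV_*:U\in K_2,\ 0\le s\le2\}$. We first show that
$$\mathbb E\,\delta(\mathcal D)\le Cw_2/\sqrt n.\tag{13}$$

In the expected supremum of Eq. (5), the term $sV_*$ contributes at most $2\sqrt n$. Write $x_i^\top Ux_i=\xi_i^\top\tilde U\xi_i$ with $\tilde U=Q^\top UQ$. The diagonal of $\tilde U$ is a probability vector, so the diagonal terms contribute $O(\sqrt{n\log d})$.

Decouple the off-diagonal terms, then restore the diagonal ones at the same cost. This leaves $C\,\mathbb E\sup_U|\langle\tilde U,\Xi^\top\Xi'\rangle|$, where $\Xi$ has rows $\xi_i$ and $\Xi'$ is an independent copy. By (T4), the bound $\mathbb E\|\Xi\|\le C\sqrt n$ and rotation invariance of $G_d$, this is at most
$$C\sqrt n\ \mathbb E\sup_{U\in K_2}|\langle U,G_d\rangle|\le C'\sqrt n\,(w_2+\sqrt{\log d}).$$
Since $w_2\ge c\sqrt{\log d}$, Eq. (13) follows.

Every $V$ in the statement is normalized, with $\Gamma(V)\le\Gamma(V_*)$ and $f(V)\le\lambda\Gamma(V_*)=o(1/d)$. Since $n/d\to\infty$, we have $\|X^\top X/n-I\|=o(1)$. Together with $\langle X^\top X/n,V\rangle=1+f(V)$, this gives $\operatorname{tr}V=1+o(1)$.

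Hence $(V-V_*)/\operatorname{tr}V\in\mathcal D$, and Lemma 6 gives
$$\|D\|_F\le C\big(\sqrt{f(V)}+\delta(\mathcal D)\big)=o(d^{-1/2}).$$
It follows that $a=\operatorname{tr}V-\operatorname{tr}D=1+o(1)$, so $\|V-V_*\|_F=o(1)$.

The Davis–Kahan theorem applied to $V=aV_*+D$ gives $\|\hat v-v\|_2=o(d^{-1/2})$, for a suitable sign of $\hat v$. With high probability $\max_i\|x_i\|_2\le2\sqrt d$, so $\|X\hat v-y\|_\infty=o(1)$. ∎

### C.2 Spurious fit

Consider $\mathcal K=K_1-I/d$ in the space of traceless symmetric matrices. It is compact and convex. By (A2) and Lemma 7, it contains a neighborhood of the origin.

By (A1), the uniform law on $\mathcal K$ has mean zero. Sign changes make its distinct off-diagonal entries uncorrelated with each other and with the diagonal. Permutations give them equal variances. The inverse square root of its covariance therefore acts as a scalar on the off-diagonal subspace.

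Apply (T5) to the image of $\mathcal K$ under this map. By Jensen's inequality, projecting the Gaussian vector onto the off-diagonal subspace decreases both expectations. The scalar cancels in their product, and we obtain
$$w_1\cdot\mathbb E\|G\|_{\mathcal K}\le Cd^2\log^3d .$$

Let $\mathcal F$ be the unit ball of the norm
$$N(F)=\frac4d\big(\|\bar F\|_{\mathcal K}+\|-\bar F\|_{\mathcal K}\big)+\frac{\log^4d}{\sqrt d}\|F\|_F .$$
Jensen's inequality gives $\mathbb E\|\pm\bar G_p\|_{\mathcal K}\le\mathbb E\|G\|_{\mathcal K}$. Since $w_1\le C\sqrt d$, we get $\mathbb EN(G_p)\le Cd\log^4d/w_1$. For good $A$ and spread $u$, (T4) and Eq. (9) then give
$$\mathbb E_BN(Z(u))\le Cd\log^6d/w_1.$$

For every $Z$ we have $\|Z\|_F^2\le h(Z)N(Z)$. By Cauchy–Schwarz and Eq. (10),
$$\mathbb E_B\,h(Z(u))\ge\frac{(\mathbb E_B\|Z(u)\|_F)^2}{\mathbb E_BN(Z(u))}\ge\frac{c\,dw_1}{\log^6d}.$$

By assumption $R\le Cw_1/\log^{6.5}d$ and $n\le Cd^2/\log^{13}d$, so Lemma 8 applies. The resulting matrix is
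$$W(F+F_0)=\tfrac12\,I/d+\tfrac14W(4F)+\tfrac14W(4F_0).$$
Here $W(4F)\in K_1$ because $N(F)\le1$, and $W(4F_0)\in K_1$ by Lemma 7 and (A2). Convexity of $\Gamma$ concludes the proof. ∎

## Appendix D. Proof of Proposition 2

Put $\tau=\sqrt{2\log(d/l^2)}$, so that
$$R=\tau(L-1)\sqrt{n/n_*}.$$
Note that $L-1\asymp L\asymp l$ and $\tau^2\asymp\log d$.

Let $O$ be the set of pairs $j\ne k$ that are not both in $S$, and let $V_O$ be the restriction of $V$ to $O$. Testing $V$ against the sign vector of $v$ gives
$$\|V_{SS}\|_1\ge aL-l\|D\|_F.\tag{14}$$
Adding $\|V_O\|_1$ and $\sum_{j\notin S}V_{jj}=\operatorname{tr}V-a-\operatorname{tr}D_{SS}$, we obtain
$$\|V\|_1\ge1+a(L-1)+\|V_O\|_1-2le.\tag{15}$$

### D.1 Dual certificate

**Lemma 11.** *Fix $\eta>0$. With high probability, for all $V\succcurlyeq0$ with $f(V)\le\beta/d$,*
$$R|t|\le(1+\eta)\tau\|V_O\|_1+O_P(l\sqrt d)\,e+(2+o(1))\sqrt{nf(V)}.$$

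**Proof.** Let $u=-r/(Rd)$ and $M=\sum_iu_i(x_ix_i^\top-I)$. Computing in the coordinates $\xi$ gives $\mathbb EM=R(I-V_*)$. Put $N=M-\mathbb EM$.

We have $q_i-1=(x_i^\top Dx_i-\operatorname{tr}D)+(\operatorname{tr}V-1)$ and $\operatorname{tr}D=t+\operatorname{tr}V-1$. Therefore
$$\sum_iu_i(q_i-1)=Rt+\langle N,D\rangle+\Big(R+\sum_iu_i\Big)(\operatorname{tr}V-1).$$
The last term is $O_P(\sqrt d)\,e$. By Eq. (7), the absolute value of the left side is at most
$$2\|u\|_2\sqrt{nf}+\|u\|_\infty nf=(2+o(1))\sqrt{nf}.$$

It remains to bound $\langle N,D\rangle$. Put $\omega_i=\sqrt n\,u_i$. These variables are uniformly sub-exponential, so every entry of $N$ has bounded moments of every fixed order.

For $(j,k)\in O$, the entry $N_{jk}=n^{-1/2}\sum_i\omega_ix_{ij}x_{ik}$ is a sum of independent symmetric terms. Removing the coordinates in $S\cup\{j,k\}$ from $\omega_i$ changes it by $O(\sqrt{l/d})$ in $L^4$, and makes the three factors independent. Thus $\operatorname{var}N_{jk}\le1+o(1)$.

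Truncate the products $\omega_ix_{ij}x_{ik}$ at $\log^4d$, at a cost $n\exp(-c\log^2d)$ in probability. Bernstein's inequality then gives, for large $d$,
$$\mathbb P\big(|N_{jk}|>(1+\eta)\tau\big)\le(l^2/d)^{1+\eta}.$$
By Hölder's inequality, $\mathbb E[N_{jk}^2\,1\{|N_{jk}|>(1+\eta)\tau\}]\le Cl^2/d$.

Write $N=N'+N''$, where $N'$ keeps the entries in $O$ of magnitude at most $(1+\eta)\tau$. Then $\mathbb E\|N''\|_F^2\le C(d+l^2+dl^2)$. Since $D_O=V_O$,
$$|\langle N,D\rangle|\le(1+\eta)\tau\|V_O\|_1+O_P(l\sqrt d)\|D\|_F.\qquad∎$$

### D.2 Above the threshold

A solution satisfies $\|V\|_1\le L$ and $f\le\lambda L=o(1/d)$. By Eq. (14), its entries outside $S\times S$ have $\ell_1$-norm at most $tL+le$. Hence $\|V-V_*\|_1\le2|t|L+2le$.

Since $n\ge n_*$, we have $\delta=O_P(1/(l\sqrt d))$. Eq. (6) then gives
$$e\le C\sqrt f+O_P(d^{-1/2})|t|.$$
Eq. (15) gives $\|V_O\|_1\le t(L-1)+2le$. Substituting both bounds into Lemma 11, and using $l\sqrt d\le\sqrt n$,
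$$\big(R-(1+\eta)\tau(L-1)-O_P(l)\big)\,|t|\le O_P(\sqrt{nf}).$$

Choose $\eta$ with $1+\eta<\sqrt{1+\epsilon}$. Since $R/l\to\infty$, the bracket is at least $cR$ with high probability. Therefore $|t|=O_P(\sqrt{df})$ and $e=O_P(\sqrt f)$.

For $\lambda=0$ this gives $V=V_*$. Otherwise $t=o(1)$ and $\|D\|_F=o(d^{-1/2})$, and we conclude as in Appendix C.1. ∎

### D.3 Below the threshold

Passing to subsequences, assume that $n/n_*\to\alpha^2$ with $0\le\alpha<1$, and that $\log l/\log d\to\gamma_0$. Apply Lemma 10 with $2\gamma_0<\kappa_0<\kappa$, letting $\kappa\downarrow2\gamma_0$ and $\eta\downarrow0$ slowly. This gives a fit $W$ with
$$\|W\|_1\le1+\alpha(L-1)+o(L).$$

*Competitors.* For $s\in[0,1]$, let $V_s$ be the normalized multiple of $sI/d+(1-s)W$. Before normalization, $q_i=1-sr_i/d$. By Eq. (7), uniformly in $s$,
$$2\sqrt{nf(V_s)}\le(1+o(1))sR,\qquad\|V_s\|_1\le(1+o(1))\big(s+(1-s)\|W\|_1\big).$$

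Let $V$ be a solution for any $\lambda$, and put $\rho=2\sqrt{nf(V)}/R$. Applying Eq. (3) to $V_s$ with $s=\min\{1,(1-o(1))\rho\}$ yields
$$\|V\|_1\le1+\alpha(1-\rho)_+(L-1)+o(L).\tag{16}$$

*The loss is small.* If $f(V)\le f(V_1)$, then $f(V)=O(1/d)$. Otherwise Eq. (3) gives $\|V\|_1\le1+o(1)$. All entries of $X^\top X/n$ have magnitude at most $1+o(1)$, so in that case
$$1+f(V)=\langle X^\top X/n,V\rangle\le1+o(1).$$
Thus $f(V)=o(1)$ in both cases. Since $\|V-V_*\|_1\le2L$ and $n\ge d$, Eq. (6) gives $e=o(1)$. Comparing Eqs. (15) and (16),
$$a(L-1)+\|V_O\|_1\le\alpha(1-\rho)_+(L-1)+o(L).\tag{17}$$

*The overlap is small.* Recall that $a\ge0$. If $\alpha=0$ or $\rho\ge1$, Eq. (17) already gives $a=o(1)$.

Otherwise $n\asymp n_*$ and $f(V)\le(\beta-1)/(4d)$, so Eq. (6) gives $e=O_P(d^{-1/2})$. Dividing the inequality of Lemma 11 by $\tau$ gives
$$\|V_O\|_1\ge\alpha(1-a-\rho)(L-1)-\eta L-o(L).$$
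With Eq. (17), this yields $(1-\alpha)\,a\,(L-1)\le\eta L+o(L)$. Since $\eta$ is arbitrary, $a=o(1)$.

We have shown that $\operatorname{tr}V=1+o(1)$ and $\|V\|_F\le a+e=o(1)$.

Finally, $\|XVX^\top\|_F\le\|X\|^2\|V\|_F=o(n)$. At most $4nf(V)=o(n)$ indices have $q_i<1/4$. All entries of $Y$ lie in $[-1,1]$, with any such convention when $q_i=0$. Hence $\|Y\|_F=o(n)$. ∎

## Appendix E. Proof of Proposition 3

Here we do not normalize. The notation $\tilde O$ hides powers of $\log d$, and all estimates hold with high probability.

Let $\hat m$ minimize $\Phi(m)=f(\operatorname{Diag}m)+\lambda1_d^\top m$ over $m\ge0$. Put $m^0=1_d/d$ and $\Delta=\hat m-m^0$, and let $\hat q,q^0$ be the corresponding vectors $(q_i)$.

*The diagonal minimizer is close to $m^0$.* Since $\Phi(m^0)=\lambda+O(1/d)$, we have $1_d^\top\hat m\le2$. Hence $\hat q_i$ and $q_i^0$ are $\tilde O(1)$. The second derivative of $(1-\sqrt q)^2$ is $q^{-3/2}/2$, so
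$$\tfrac1n\|\hat q-q^0\|_2^2\le\tilde O(1)\,|\langle\nabla\Phi(m^0),\Delta\rangle|.$$

With $\rho_i=1-(q_i^0)^{-1/2}$, the gradient is
$$\partial_k\Phi(m^0)=\lambda+\frac1n\sum_i\rho_i+\frac1n\sum_i\rho_i(x_{ik}^2-1).$$
A Taylor expansion in $q_i^0-1=-r_i/d$ shows that both averages have expectation $O(1/d)$. For the second average, the expectation is the same for all $k\notin S$. The fluctuations are $\tilde O(1/\sqrt{nd})$.

Thus $\nabla\Phi(m^0)$ equals $O(\lambda)1_d$ plus a vector of norm $\tilde O(n^{-1/2}+\sqrt l/d)=\tilde O(\lambda)$.

On the other hand, $\|D(\operatorname{Diag}\Delta)\|_F^2\ge(1-1/l)\|\Delta\|_2^2$ and $\delta\sqrt d=o(1)$. Lemma 6 therefore gives $n^{-1/2}\|\hat q-q^0\|_2\ge c(|1_d^\top\Delta|+\|\Delta\|_2)$. Combining these bounds,
$$|1_d^\top\Delta|+\|\Delta\|_2+n^{-1/2}\|\hat q-q^0\|_2=\tilde O(\lambda).$$
In particular, $\max_i|\hat q_i-1|=o(1)$ and $\frac1n\sum_i(\hat q_i-1)^2=\tilde O(1/d)$.

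*The off-diagonal gradient is small.* For $j\ne k$,
$$\nabla f(\operatorname{Diag}\hat m)_{jk}=\frac1{2n}\sum_i(\hat q_i-1)x_{ij}x_{ik}+\tilde O(1/d).$$
Decompose
$$\hat q_i-1=(q_i^0-1)+1_d^\top\Delta+\sum_s\Delta_s(x_{is}^2-1).$$
The first two terms contribute $\tilde O(1/d)$ and $\tilde O(\lambda/\sqrt n)$.

The third contributes $\frac12\langle g,\Delta\rangle$, where $g_s=\frac1n\sum_i(x_{is}^2-1)x_{ij}x_{ik}$. The fourth cumulant of $x$ is $-2v^{\otimes4}$, so $\mathbb Eg_s=-2v_s^2v_jv_k$. Hence $\|g\|_2\le2l^{-3/2}+\tilde O(\sqrt{d/n})$, which is polynomially small.

All off-diagonal entries of the gradient are therefore $o(\lambda)$. By convexity of $f$ and first-order optimality of $\hat m$, every $V\succcurlyeq0$ satisfies
$$f(V)+\lambda\|V\|_1\ge\Phi(\hat m)+\frac\lambda2\sum_{j\ne k}|V_{jk}|.$$
Every solution is thus diagonal. ∎

## Appendix F. Proof of Proposition 4

**(a)** Apply Lemma 10 with $\kappa_0=\frac12$, $\kappa\in(\frac12+\gamma,1)$ and $\eta=1$. For $c_1$ small enough, $s=\mu/\sqrt{l-1}$ is at most $1/6$.

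Let $\theta$ be the $k$-th column of $\Theta$. Draw $l-1$ independent vectors, each equal to $\operatorname{sign}(\theta_j)\mathbf e_j$ with probability $|\theta_j|$, and to $0$ with the remaining probability. Let $g_k$ be their sum divided by $\sqrt{l-1}$.

The vector $(g_k,\mathbf e_k)$ is $l$-sparse. Hence $\mathcal C_l$ contains the following matrix, placed on the two blocks of Appendix B.1:
$$P=\sum_k\mathbb E\binom{g_k}{\mathbf e_k}\binom{g_k}{\mathbf e_k}^{\!\top}=\begin{pmatrix}\operatorname{Diag}(|\Theta|1_p)+(l-2)\Theta\Theta^\top&\sqrt{l-1}\,\Theta\\ \sqrt{l-1}\,\Theta^\top&I_p\end{pmatrix}.$$

We have $l\|\Theta\Theta^\top\|_F\le ld^{1/2-\kappa}=o(1)$. Therefore $dW-sP$ has diagonal entries at least $1/2$, and an off-diagonal part of Frobenius norm $o(1)$. By Lemma 7 it lies in $\mathcal C_2$, so $W\in\mathcal C_l$.

Since $\operatorname{tr}W=1$, the matrix $W$ is a convex combination of matrices $gg^\top$ with $g$ an $l$-sparse unit vector. This gives the claim on $\Gamma$. The converse follows from the width bound in Section 3.

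**(b)** We use the relaxation as a test, as Berthet and Rigollet (2013) do for sparse PCA. Let $H$ be the $\pm1$ adjacency matrix of the graph, with zero diagonal, and put $\varphi(H)=\max_{V\in K_1}\langle H,V\rangle\ge0$.

If the graph contains an $l$-clique, then $\varphi(H)\ge l-1$ by (A1). For a uniform random graph, Jensen's inequality gives $\mathbb E\varphi(H)\le\sqrt{\pi/2}\,w_1$.

If $w_1/l\to0$ along a subsequence, then by Markov's inequality, comparing $\varphi(H)$ with $l/2$ is a polynomial-time test with vanishing error. This contradicts the hypothesis. ∎

## Appendix G. Proof of Proposition 5

Let $S$ be the support of $v$. Put $\tilde V=T^\top VT$, and redefine
$$a=\tilde V_{11},\qquad t=1-a,\qquad D=V-aV_*,\qquad e=|\operatorname{tr}\tilde V-1|+\|D\|_F.$$
Since $T^\top v=\mathbf e_1$ and $T$ is well conditioned, the proofs of Lemma 6 and Eq. (6) apply with $T$ in place of $Q$. Every fit therefore satisfies $e\le C\delta\|V-V_*\|_1$. Also $0\le a\le\operatorname{tr}\tilde V$, so $|t|\le t+2e$.

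Let $m=\|v\|_\infty^2\le C$, so that $L=\|v\|_1^2\le l^2m$. Let $V$ be a fit whose objective in Eq. (4) is at most that of $V_*$, namely $L-2l^2m$. Denote by $V_{\rm out}$ its part outside $S\times S$.

Using Eq. (14) and $\max_jV_{jj}\le am+e$, we get
$$\|V_{\rm out}\|_1+t\,(2l^2m-L)\le(2l^2+l)\,e.$$
Since $L\le2l^2m-L\le Cl^2$, it follows that
$$\|V-V_*\|_1\le\|V_{\rm out}\|_1+|t|L+le\le Cl^2e\le C'l^2\delta\,\|V-V_*\|_1 .$$
Hence $V=V_*$ whenever $C'l^2\delta<1$. Markov's inequality and $\mathbb E\delta\le C\sqrt{(\log d)/n}$ give the stated probability. ∎
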